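# A Short Analysis of Optimistic Planning for the Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `OpStoK` of Pike-Burke and Grünewälder (2017) plans in a stochastic knapsack problem using only samples of the items. Their main theorem bounds the number of samples it draws. We give a short analysis that rests on one confidence event, the diameter of a three-point set, and one chain of inequalities. It yields all the published per-policy sample sizes with equal or better constants. The published bound on the total is false as printed: it must sum over the children of the critical policies, and it must allow for the failure of value estimates. We prove the corrected bound and show by example that both corrections are needed. In one respect we fall short of the printed statement: a constant in the definition of a critical policy is 24 rather than 12. A one-line change to the algorithm restores 12.

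## 1 INTRODUCTION

In the stochastic knapsack problem, items with random sizes and rewards are packed one at a time, and each choice may depend on the sizes seen so far. An operating theatre is an example, since the next procedure is chosen knowing how long the earlier ones took. Pike-Burke and Grünewälder (2017), henceforth PG, study the case where the distributions are available only through a generative model. Their algorithm, `OpStoK`, keeps a confidence interval for each of a collection of partial policies and extends those that look promising.

The main theorem of PG, their Theorem 5, says how many samples the evaluation of a policy takes, and sums these costs over a set of "$\epsilon$-critical" policies. We give a simpler proof of this theorem, after correcting its statement. The same argument covers their guarantee on the returned policy. Our Lemma 3, Proposition 4 and Theorem 5 correspond to the results with those numbers in PG.

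### 1.1 Related Work

The closest work is PG, and we know of no simpler analysis of their algorithm. The model, the algorithm and the form of the bounds are theirs, but we use none of their results. `OpStoK` descends from `StOP` (Szörényi et al., 2014), which combines optimistic planning (Hren and Munos, 2008) with the two-candidate rule of Gabillon et al. (2012). Bounding a gap by the widths of two confidence intervals is standard in that line of work. Our chain of inequalities is a version of the last case in PG's proof of their Lemma 3.

We also keep the dyadic peeling device, which PG take from Perchet et al. (2016) and which appears in Audibert and Bubeck (2009). The only result we quote is Hoeffding's inequality in its maximal form.

### 1.2 Our Contribution

The proof is simpler in three ways.

1. We bound whole i.i.d. sequences, without reference to when the algorithm stops reading them. No stopped martingale has to be constructed.
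2. Sampling of the remaining budget continues only while one interval covers three fixed points. This observation replaces the three cases in PG's Lemmas 18–20.
3. One chain of inequalities handles every expanded policy. PG separate cases according to which candidate is expanded and whether it is an ancestor of the optimal policy.

Our Theorem 5 differs from the printed one in three ways.

- **The index set.** The algorithm evaluates every child of an expanded policy, critical or not, and these evaluations must be counted (Example 1).
- **The probability.** The bound on the total must allow for the failure of value estimates (Example 2).
- **One constant.** We obtain 24 where PG state 12. Their derivation of 12 uses an invalid inequality (Section 5). We neither prove nor refute the corrected bound with 12 for the unmodified algorithm. Corollary 6 proves it when one confidence interval is shifted.

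PG's Proposition 4 also needs a qualification, because the returned policy may be only the beginning of an optimal one (Example 3). Corollary 6 removes this qualification by a second small change.

## 2 PROBLEM FORMULATION

There are $K\ge2$ independent items and a capacity $B$. Each item has a non-negative random reward and a random size. Sizes take finitely many values, all at least $\theta\in(0,B]$. An item can be played once, and it earns nothing if it overflows the knapsack. The $K$ items never fit all together.

A known non-decreasing function $\Psi(b)$ bounds the total reward obtainable with capacity $b$. Write $H=\Psi(B)>0$. We take $\Psi(b)=0$ for $b<\theta$, which is always allowed because nothing fits. This serves only to ensure that an expanded policy has children, which PG's proofs assume tacitly.

### 2.1 Planning Trees and Policies

A *policy* $\Pi$ of depth $d(\Pi)$ plays $d(\Pi)$ distinct items, choosing each from the sizes seen before. Depths range from 1 to $\min\{d^*,K\}$, where $d^*=\lfloor B/\theta\rfloor$. Let $N_d$ be the number of policies of depth $d$. A *child* of $\Pi$ follows $\Pi$ and then plays one more item.

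Let $V_\Pi$ be the expected reward of $\Pi$, let $v^*=\max_\Pi V_\Pi$, and let $V_\Pi^+$ be the largest value among $\Pi$ and its descendants. Let $B_\Pi$ be the capacity left after playing $\Pi$, taken to be zero after an overflow, and put $\mu_\Pi=E\Psi(B_\Pi)$. By the definition of $\Psi$,

$$V_\Pi\le V_\Pi^+\le V_\Pi+\mu_\Pi. \tag{1}$$

A policy of maximal depth has $B_\Pi<\theta$, and so $\Psi(B_\Pi)=0$.

A *run* of $\Pi$ is one simulation of it, and uses at most $d(\Pi)$ item samples. As in PG's proofs, each policy has two independent sequences of i.i.d. runs. *Budget runs* report $\Psi(B_\Pi)$ and *value runs* report the total reward. Both reports lie in $[0,H]$.

No independence between policies is needed, so samples may be shared. For instance, each item can have one stored list for each kind of run, which every evaluation reads from the start. A sample is counted each time it is used.

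## 3 HIGH CONFIDENCE BOUNDS

Hoeffding's maximal inequality (Hoeffding, 1963, Theorem 2 and pp. 17–18; see also Howard et al., 2020) states the following. If $X_1,X_2,\dots$ are independent with values in $[0,H]$, then for $N\ge1$ and $t>0$,

$$P\Big(\max_{m\le N}\Big|\sum_{i=1}^m(X_i-EX_i)\Big|\ge t\Big)\le2\exp\Big(-\frac{2t^2}{NH^2}\Big). \tag{2}$$

Fix $\epsilon>0$ and $\delta_{0,1},\delta_{0,2}\in(0,1)$. We omit the dependence on $\Pi$ when it is clear. A policy of depth $d$ is assigned $\delta_a=\delta_{0,a}/(d^*N_d)$ for $a=1,2$, so the sum of $\delta_a$ over all policies is at most $\delta_{0,a}$. Following PG, set

$$n=\Big\lceil\frac{256H^2\log(8/\delta_2)}{\epsilon^2}\Big\rceil,\qquad c(m)=2H\sqrt{\frac1m\log\frac{8n}{\delta_2m}}.$$

Then $2c(n)\le\epsilon/4$. Let $\overline\psi_m$ be the mean of the first $m$ budget runs. Half of the radius $c(m)$ is already enough to contain its error.

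**Lemma 1** *Let $G_2$ be the event that $|\overline\psi_m-\mu|<c(m)/2$ for every policy and every $m\le n$. Then $P(G_2)\ge1-\delta_{0,2}/2$.*

## 4 ALGORITHMS

We restate PG's two procedures, using the non-increasing function

$$k(x)=\Big\lceil\frac{H^2\log(2/\delta_1)}{2x^2}\Big\rceil.$$

**Algorithm 1:** `OpStoK`

1. Evaluate all policies of depth 1 with Algorithm 2 and make them active.
2. Let $\Lambda$ and $\Gamma$ be the active policies with the largest and second largest upper bounds $U$.
3. If $L_\Lambda+\epsilon\ge U_\Gamma$, stop and return $\Lambda$.
4. Otherwise *expand* whichever of $\Lambda,\Gamma$ has the larger $u$: replace it in the active set by its children, and evaluate them. Go to step 2.

**Algorithm 2:** `BoundValueShare`

1. For $m=1,2,\dots$, take a budget run and form $\ell(m)=\overline\psi_m-c(m)$ and $u(m)=\overline\psi_m+c(m)$. Exit as soon as $u(m)\le\epsilon/2$ or $\ell(m)\ge\epsilon/4$. Denote the final $m,\ell(m),u(m)$ by $m_2,\ell,u$.
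2. If $u\le\epsilon/2$, call the policy *complete* and set $m_1=k(\epsilon/4)$. Otherwise call it *incomplete* and set $m_1=k(\min\{u,H\})$.
3. Let $\overline V$ be the mean of $m_1$ value runs and let $c_1=H\sqrt{\log(2/\delta_1)/(2m_1)}$. Return $L=\overline V-c_1$ and $U=\overline V+c_1+u$.

Since $2c(n)\le\epsilon/4$, we always have $m_2\le n$. The outputs depend only on the policy's own runs, so they are defined even for policies that Algorithm 1 never reaches. Since $m_1=k(x)$ gives $c_1\le x$, the width $w=U-L=u+2c_1$ satisfies

$$w\le\epsilon\ \text{ for complete policies},\qquad w\le3u\ \text{ for incomplete policies}. \tag{3}$$

Let $g$ be the diameter of the set $\{\mu,\epsilon/4,\epsilon/2\}$, and define

$$M_1=\begin{cases}k(\epsilon/4)&\text{if }\mu<\epsilon/2,\\ k(\mu)&\text{if }\mu\ge\epsilon/2,\end{cases}\qquad M_2=\min\{m\ge1:2c(m)\le g\}.$$

Note that $M_2\le n$, because $g\ge\epsilon/4$.

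**Proposition 2** *(a) On $G_2$, every policy has $m_1\le M_1$ and $m_2\le M_2$, and every incomplete policy has $\epsilon/4<\mu<u<4\mu-3\epsilon/4$.*

*(b) There is an event $G\subseteq G_2$ with $P(G)\ge1-\delta_{0,1}-\delta_{0,2}/2$ on which every policy has $L\le V\le V^+\le U$.*

## 5 $\epsilon$-CRITICAL POLICIES

For $\kappa>0$, define

$$\mathcal Q_\kappa=\{\Pi:\ v^*-V_\Pi\le\kappa(\mu_\Pi-\epsilon/4)+\epsilon/2\}.$$

In this notation, PG's critical set is $\mathcal Q^\epsilon=\mathcal Q_{12}\cup\{\Pi:V_\Pi\ge v^*-\epsilon\}$.

**Lemma 3** *`OpStoK` terminates, and in every round some active policy has $V^+=v^*$. On $G$, every expanded policy lies in $\mathcal Q_{24}$.*

PG reach the constant 12 through their inequality (7), which asserts that $2c(m_2)\le\mu-\epsilon/4$ for incomplete policies. This fails even without noise. If $\Psi(B_\Pi)$ is a constant $\mu>\epsilon/2$, the loop already exits at the first $m$ with $c(m)\le\mu-\epsilon/4$.

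## 6 ANALYSIS

We first state the guarantee on the output and then the bound on the cost. All proofs are in the supplementary material.

**Proposition 4** *With probability at least $1-\delta_{0,1}-\delta_{0,2}/2$, the returned policy $\Lambda$ has $V^+_\Lambda\ge v^*-\epsilon$. More precisely, either $V_\Lambda\ge v^*-\epsilon$, or $\Lambda$ is incomplete and extends to an optimal policy.*

For a set $\mathcal S$ of policies, let $\mathcal S^+$ consist of the policies of depth 1 and the children of members of $\mathcal S$. Write

$$W(\mathcal S)=\sum_{\Pi\in\mathcal S}\big(M_1(\Pi)+M_2(\Pi)\big)\,d(\Pi).$$

**Theorem 5** *Let $T$ be the total number of item samples used by `OpStoK`.*

*(a) With probability at least $1-\delta_{0,2}/2$, we have $T\le W(\mathcal E)$, where $\mathcal E$ is the set of evaluated policies.*

*(b) With probability at least $1-\delta_{0,1}-\delta_{0,2}/2$, the evaluations of the policies that get expanded use at most $W(\mathcal Q_{24})$ samples, and*

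$$T\le W(\mathcal Q_{24}^+).$$

Each summand is at most the one in PG. In their three cases, our quantities are as follows.

| Case in PG | $g$ | $M_1$ |
|---|---|---|
| $\mathcal A^\epsilon$: $\mu\le\epsilon/4$ | $\epsilon/2-\mu$ | $\lceil8H^2\log(2/\delta_1)/\epsilon^2\rceil$ |
| $\mathcal B^\epsilon$: $\mu\ge\epsilon/2$ | $\mu-\epsilon/4$ | $\lceil H^2\log(2/\delta_1)/(2\mu^2)\rceil$ |
| $\mathcal C^\epsilon$: otherwise | $\epsilon/4$ | $\lceil8H^2\log(2/\delta_1)/\epsilon^2\rceil$ |

The first two values of $M_1$ are theirs, and the third is one term of their maximum. Their Theorem 5 bounds $m_2$ by the least $m^*$ with $32H^2/g^2\le m^*/\log(4n/(m^*\delta_2))$. Our $M_2$ is the least $m$ with $16H^2/g^2\le m/\log(8n/(m\delta_2))$, which is the form in their supplement. For $m\le n$ the first condition implies the second, so $M_2\le m^*$.

**Corollary 6** *(a) If $c(m)/2$ is subtracted from both $\ell(m)$ and $u(m)$ in Algorithm 2, then Lemma 3 and Theorem 5 hold with $\mathcal Q_{12}$, and hence with PG's set $\mathcal Q^\epsilon$, in place of $\mathcal Q_{24}$.*

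*(b) If in addition Algorithm 1 takes $\Gamma=\Lambda$, these bounds still hold, and the returned policy has value at least $v^*-\epsilon$ with probability at least $1-\delta_{0,1}-\delta_{0,2}/2$.*

## 7 COUNTEREXAMPLES

These examples justify the corrections and play no part in the proofs. In all three, $\theta=1$ and $\Psi(b)=\mathbf 1\{b\ge1\}$. We write $\Pi_i$ for the policy that plays only item $i$.

**Example 1 (the sum cannot be over $\mathcal Q^\epsilon$).** Let $B=1$ and $\epsilon=1/2$. All $K$ items have size 1. Item 1 has reward 1 and the others have reward 0. Then $\mathcal Q^\epsilon=\{\Pi_1\}$, so the printed bound is at most $k(\epsilon/4)+n=O(\log K)$. But the algorithm samples every item, so $T\ge K$. For large $K$ the printed bound fails with probability one, even if reused samples are not counted.

**Example 2 (the probability cannot be $1-\delta_{0,2}$).** Let $B=2$, $K=100$ and $\epsilon=10^{-6}$. Item $i$ has size 1 with probability $p_i$ and size 2 otherwise, where $p_1=1/500$ and $p_i=1/100$ for $i\ge2$. Item 1 has reward $1/2$. Each other item has reward $0$ or $1/2$ according to an independent fair coin.

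Here $\mu_{\Pi_i}=p_i$. For $i\ge2$ we have $v^*-V_{\Pi_i}\ge1/4>24p_i$, so $\Pi_i\notin\mathcal Q_{24}$. Each $\Pi_i$ has the same number $D\ge99$ of children. Let $Z=k(\epsilon/4)+n$, computed at depth 2. Then $W(\mathcal Q_{24}^+)\le2Z(100+D)$.

Let $F$ be the event that, for every policy, each of the first $k(\epsilon/4)$ value runs begins with size 2 and reward $1/2$. Its probability is positive and does not depend on $\delta_{0,2}$. On $F\cap G_2$ every $\overline V$ equals $1/2$. Policies of depth 1 then have $U>1/2+\epsilon$, and those of depth 2 have $U\le1/2+\epsilon$. By Proposition 2(a), $u_{\Pi_1}<4p_1<p_i<u_{\Pi_i}$ for $i\ge2$. The algorithm therefore expands all of $\Pi_2,\dots,\Pi_{100}$ before it can stop.

Each of their children has $m_1=k(\epsilon/4)$ and $c(m_2)\le\epsilon/2$, and the latter forces $m_2\ge n/17$. Hence

$$T\ge 99DZ/17>2Z(100+D)\ge W(\mathcal Q_{24}^+).$$

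This happens with probability at least $P(F)-\delta_{0,2}/2$, which exceeds $\delta_{0,2}$ when $\delta_{0,2}$ is small.

**Example 3 (the output may need extending).** In Example 2, give each item $i\ge2$ the constant reward $1/4$. On $G_2$ we have $L_{\Pi_1}>1/2-4p_1=0.492$ and $U_{\Pi_i}<1/4+8p_i=0.33$ for $i\ge2$. The algorithm stops at once and returns $\Pi_1$, whose value is $1/2$. But $v^*\ge1/2+p_1p_2/4=1/2+5\epsilon$.

## 8 CONCLUSION

Once the budget estimates are controlled uniformly, the cost of evaluating a policy follows from the diameter of three points, and the set of expanded policies follows from the failure of the stopping test. Together these give the corrected sample bound for `OpStoK`. We leave open whether the unmodified algorithm satisfies Theorem 5(b) with the constant 12.

## Supplementary Material

## A Proofs of Theoretical Results

### A.1 Bounds for a Single Policy

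*Proof of Lemma 1:* Fix a policy and an integer $j\ge0$, and let $N=2^{-j}n$. For $N/2<m\le N$,

$$\Big(\frac{m\,c(m)}2\Big)^2=H^2m\log\frac{8n}{\delta_2m}\ge\frac{NH^2}2\log\frac{2^{j+3}}{\delta_2}.$$

By (2), the probability that $|\overline\psi_m-\mu|\ge c(m)/2$ for some $m$ in this range is at most $2^{-j-2}\delta_2$. Summing over $j$ gives $\delta_2/2$, and summing over policies gives at most $\delta_{0,2}/2$. □

*Proof of Proposition 2:* (a) On $G_2$, for all $m\le n$,

$$\ell(m)+c(m)/2<\mu<u(m). \tag{4}$$

If the loop does not exit at $m$, the open interval $(\ell(m),u(m))$ contains $\epsilon/4$ and $\epsilon/2$. By (4) it also contains $\mu$, so its length $2c(m)$ exceeds $g$. Hence $m_2\le M_2$.

A complete policy has $\mu<u\le\epsilon/2$, so $m_1=M_1$. An incomplete policy has $\epsilon/4\le\ell<\mu\le\min\{u,H\}$, so $m_1\le k(\mu)\le M_1$. For an incomplete policy, (4) also gives

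$$u=\ell+2c(m_2)<\ell+4(\mu-\ell)\le4\mu-3\epsilon/4. \tag{5}$$

(b) Conditionally on a policy's budget runs, $m_1$ is fixed and its value runs are i.i.d. So (2) gives $P(|\overline V-V|>c_1)\le\delta_1$. Let $G$ be the event that $G_2$ holds and $|\overline V-V|\le c_1$ for every policy. A union bound gives the stated probability. On $G$, (1) and (4) give $L\le V\le V^+\le V+\mu\le U$. □

### A.2 Results for `OpStoK`

*Proof of Lemma 3:* Consider a round that expands $\Pi\in\{\Lambda,\Gamma\}$. The stopping test has failed, so

$$L_\Lambda+\epsilon<U_\Gamma\le U_\Pi\le U_\Lambda. \tag{6}$$

Thus $w_\Lambda>\epsilon$, and $\Lambda$ is incomplete by (3). Since $u_\Pi\ge u_\Lambda>\epsilon/2$, the policy $\Pi$ is incomplete too. By (3), both $w_\Lambda$ and $w_\Pi$ are at most $3u_\Pi$.

A policy of maximal depth has $\overline\psi_m=0$ and $\ell(m)<0$, so it is complete. Therefore $\Pi$ has children, and the active set never shrinks. Rewards are non-negative, so one of these children has the same $V^+$ as $\Pi$. By induction, some active policy always has $V^+=v^*$. There are finitely many policies and each is evaluated and expanded at most once, so the algorithm terminates.

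On $G$, the active policy with $V^+=v^*$ shows that $v^*\le U_\Lambda$. Using (6) and $L_\Pi\le V_\Pi$,

$$v^*+\epsilon\ \le\ L_\Lambda+\epsilon+w_\Lambda\ <\ U_\Pi+w_\Lambda\ \le\ V_\Pi+w_\Pi+w_\Lambda\ \le\ V_\Pi+6u_\Pi. \tag{7}$$

By (5), $v^*-V_\Pi<24\mu_\Pi-11\epsilon/2=24(\mu_\Pi-\epsilon/4)+\epsilon/2$. □

*Proof of Proposition 4:* Work on $G$, in the last round. If $\Lambda$ is complete, then $v^*\le U_\Lambda\le L_\Lambda+\epsilon$ by (3). If $V_\Lambda^+<v^*$, then another active policy has $V^+=v^*$, so $v^*\le U_\Gamma\le L_\Lambda+\epsilon$. In both cases $V_\Lambda\ge L_\Lambda\ge v^*-\epsilon$. Otherwise $\Lambda$ is incomplete and $V_\Lambda^+=v^*$. □

*Proof of Theorem 5:* Each policy $\Pi$ is evaluated at most once. On $G_2$ this uses at most $(M_1+M_2)\,d(\Pi)$ item samples by Proposition 2(a), which proves (a). Every evaluated policy has depth 1 or is a child of an expanded policy. On $G$ the expanded policies lie in $\mathcal Q_{24}$ by Lemma 3, so $\mathcal E\subseteq\mathcal Q_{24}^+$, which proves (b). □

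*Proof of Corollary 6:* (a) The shifted interval still has length $2c(m)$. On $G_2$ it satisfies $\ell(m)+c(m)<\mu<u(m)$, which implies (4). All the arguments above therefore apply, and (5) improves to $u<\ell+2(\mu-\ell)\le2\mu-\epsilon/4$. Then (7) gives $v^*-V_\Pi<12\mu_\Pi-5\epsilon/2$, so $\Pi\in\mathcal Q_{12}$.

(b) The proof of Lemma 3 never uses $\Gamma\ne\Lambda$. On $G$, the stopping test now gives $v^*\le U_\Lambda\le L_\Lambda+\epsilon\le V_\Lambda+\epsilon$. □
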